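# Sharp mixing conditions for consistent maximum likelihood fitting of the Generalized Extreme-Value distribution to nonnegative time series, with application to low floods

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare floods are usually estimated by fitting the Generalized Extreme-Value distribution to block maxima by maximum likelihood. The existing theory for dependent data excludes blocks with an abnormally low maximum, although flood records often contain them. We determine exactly how much dependence the method tolerates.

We consider nonnegative, stationary, strongly mixing series with extreme value index $\xi_0>-1$ and positive extremal index. The fitted shape is confined to a compact subinterval of $(-1,\infty)$ around $\xi_0$. A mixing rate $\eta$ guarantees consistency for all such series, whenever the size and number of blocks diverge, if and only if $\xi_0>0$, or $\xi_0=0$ and $\eta$ is at most stretched-exponential, or $\xi_0<0$ and $\eta(\ell)\le\ell^{-1+o(1)}$.

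For $\xi_0<0$ and rate $\ell^{-\beta}$, with $\beta<1$ and $\xi_0/\beta$ inside the fitted range, the possible limits of the estimator form an explicit arc. Its far end is reached in a drought model with Hurst exponent $H=1-\beta/2$: given enough blocks, the estimated shape converges to $\xi_0/(2-2H)$. The minimum density power divergence estimator is consistent at every mixing rate.

## 1 Introduction

The *Block Maxima* (BM) method splits a record into $k$ blocks of length $m$ and fits the *Generalized Extreme-Value* (GEV) distribution to the $k$ maxima, most often by *Maximum Likelihood* (ML). In flood frequency analysis, a few dry years can dominate this fit. Such years are known as *Potentially Influential Low Floods* (PILFs; England et al., 2018).

In the four UK records studied by Huet and Prosdocimi (2025), PILFs make up 4% to 9% of the data, and keeping them lowers the ML shape estimate by 0.17 to 0.29. Those authors recommend the *Minimum Density Power Divergence* (MDPD) estimator of Basu et al. (1998), which Juárez and Schucany (2004) had applied to threshold exceedances. Their theory concerns independent, exactly GEV observations, and they list serial dependence among the reasons why this model may fail.

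Dependence and low floods are linked. A persistent stationary series produces entirely dry blocks by itself, with no contaminating mechanism, and persistence has been a familiar feature of river records since Hurst (1951). The proportion of dry blocks vanishes as $m$ grows, so the maxima are still asymptotically GEV. The question is whether ML then recovers the right GEV distribution.

The results known to us do not answer it. For exact GEV samples, see Smith (1985) and Bücher and Segers (2017). For maxima of independent variables, Dombry (2015) proved that a consistent local maximizer exists when $\xi_0>-1$ and $m/\log k\to\infty$, and Dombry and Ferreira (2019) obtained asymptotic normality. For time series, Bücher and Segers (2018) treated the two-parameter Fréchet model. They assume that all block maxima diverge and that the mixing coefficient at lag $m$ is $o(k^{-1-\omega})$ for some $\omega>0$.

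The closest work is that of Carl, Padoan and Rizzelli (2025), who prove uniqueness and asymptotic normality of the global three-parameter estimator for $\xi_0>-1/2$. Besides second-order and mixing conditions, they require the law of a block maximum to be within $o(1/k)$ of its independent counterpart. In both time series papers, the assumptions make the probability of seeing even one dry block tend to zero.

We remove all conditions linking $k$ to $m$ and characterize the mixing rates under which ML is consistent for nonnegative series with a positive extremal index. The answer differs in each of the three domains of attraction. For bounded tails the critical mixing exponent is one, the usual boundary between short and long memory. Below it we identify the possible limits, provided the fitted range of shapes is wide enough. The MDPD estimator needs no rate at all, which gives a reason to use it even when every observation is genuine.

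Our positive results use the method of Wald (1949), as adapted to block maxima by Dombry (2015), and a standard blocking argument (Leadbetter, 1983). The counterexamples use the infinite-server construction of long memory (Cox, 1984).

Section 2 sets out the framework and Section 3 states the general results. Section 4 compares the two estimators in a long-memory drought model, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

### 2.1 The GEV distribution and block maxima

For $\theta=(\mu,\sigma,\xi)$ and $x$ in the support $\{1+\xi(x-\mu)/\sigma>0\}$, put
$$
\Lambda_\theta(x)=\Big(1+\xi\,\frac{x-\mu}{\sigma}\Big)^{-1/\xi},\qquad G_\theta=e^{-\Lambda_\theta},\qquad f_\theta=\frac1\sigma\,\Lambda_\theta^{1+\xi}e^{-\Lambda_\theta},
$$
with the usual limit at $\xi=0$. Then $G_\theta$ is the GEV distribution function and $f_\theta$, set to zero off the support, is its density.

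Let $(Y_t)_{t\in\mathbb Z}$ be strictly stationary with marginal distribution $F$. Write $\bar F=1-F$, $U=(1/\bar F)^{\leftarrow}$ and $M_m=\max(Y_1,\dots,Y_m)$. The strong mixing coefficients are
$$
\eta_Y(\ell)=\sup\big\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Y_t,t\le0),\ B\in\sigma(Y_t,t\ge\ell)\big\}.
$$

**Condition 2.1.**

1. $\eta_Y(\ell)\to0$.
2. For some $\xi_0>-1$ and some positive function $a$, we have $\{U(tx)-U(t)\}/a(t)\to(x^{\xi_0}-1)/\xi_0$ as $t\to\infty$, for all $x>0$.
3. The series has an extremal index $\tau\in(0,1]$. That is, $P(M_m\le x_m)\to e^{-\tau y}$ whenever $m\bar F(x_m)\to y\in(0,\infty)$.

Let $m=m_n\to\infty$ and $k=k_n\to\infty$, and let $X_1,\dots,X_k$ be the maxima of consecutive disjoint blocks of length $m$. Put
$$
a_m=a(\tau m),\qquad b_m=U(\tau m),\qquad Z_i=(X_i-b_m)/a_m .
$$
Under Condition 2.1, $Z_1$ converges in distribution to $G=G_{\theta_0}$, where $\theta_0=(0,1,\xi_0)$. We write $\Lambda=\Lambda_{\theta_0}$, $\mathbb P_nh=k^{-1}\sum_ih(Z_i)$ and $Gh=\int h\,dG$.

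### 2.2 The ML and MDPD estimators

The GEV likelihood is unbounded when the shape is unrestricted. We therefore fix $-1<\xi_-<\xi_0<\xi_+<\infty$ and work on
$$
\Theta=\mathbb R\times(0,\infty)\times[\xi_-,\xi_+].
$$
Both estimators are affine equivariant, so they can be defined on the standardized maxima. The ML estimator $\hat\theta_n$ is any maximizer over $\Theta$ of
$$
L_n(\theta)=\mathbb P_n\log f_\theta .
$$
For $\alpha>0$, the MDPD estimator $\hat\theta_{\alpha,n}$ is any minimizer over $\Theta$ of
$$
D_n(\theta)=\int f_\theta^{1+\alpha}-\Big(1+\frac1\alpha\Big)\mathbb P_nf_\theta^{\alpha}.
$$
We shall see that both exist with probability tending to one.

An estimator is *consistent* if it tends to $\theta_0$ in probability. On the original scale this means $(\hat\mu-b_m)/a_m\to0$, $\hat\sigma/a_m\to1$ and $\hat\xi\to\xi_0$.

We call $\theta$ a *likelihood root* if $L_n(\theta)$ is finite and $\partial_\mu L_n(\theta)=\partial_\sigma L_n(\theta)=0$. Every local maximizer with finite likelihood is a likelihood root.

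## 3 Consistency under serial dependence

**Theorem 3.1 (Sharp mixing conditions).** *Let $\xi_0>-1$, and let $\eta:\mathbb N\to(0,1]$ be nonincreasing with limit zero. The following are equivalent.*

**(A)** *The ML estimator is consistent for every nonnegative series satisfying Condition 2.1 with index $\xi_0$ and $\eta_Y\le\eta$, and for all sequences $m,k\to\infty$.*

**(B)** *One of the following holds:*

- *$\xi_0>0$;*
- *$\xi_0=0$ and, for some $c>0$, $\eta(\ell)\le\exp(-\ell^{c})$ for all large $\ell$;*
- *$\xi_0<0$ and $\limsup_{\ell\to\infty}\log\eta(\ell)/\log\ell\le-1$.*

*If (B) fails, there is a counterexample with extremal index one and $m/\log k\to\infty$ in which, with probability tending to one, a fixed neighbourhood of $\theta_0$ contains no likelihood root.*

The last statement shows that the failure cannot be repaired by choosing another local maximum. In particular, the theorem of Dombry (2015) does not extend to all strongly mixing series. In the Gumbel domain, no polynomial mixing rate is enough.

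To describe the wrong limits, define $\theta^{(u)}$ for $0<u\le1$ by
$$
G_{\theta^{(u)}}=\exp\Big\{-\frac{(-\log G)^{u}}{\Gamma(1+u)}\Big\}.\tag{1}
$$
Explicitly,
$$
\theta^{(u)}=\Big(\frac{\Gamma(1+u)^{-\xi_0/u}-1}{\xi_0},\ \frac{\Gamma(1+u)^{-\xi_0/u}}{u},\ \frac{\xi_0}{u}\Big),
$$
where the first entry is $-u^{-1}\log\Gamma(1+u)$ if $\xi_0=0$. Note that $\theta^{(1)}=\theta_0$.

**Theorem 3.2 (Possible limits).** *Let a nonnegative series satisfy Condition 2.1 with $\xi_0<0$. Suppose that $\eta_Y(\ell)\le\ell^{-\beta+o(1)}$ for some $\beta\in(0,1]$ with $\xi_0/\beta>\xi_-$. Then, for all $m,k\to\infty$,*
$$
\min_{\beta\le u\le1}\|\hat\theta_n-\theta^{(u)}\|\overset{P}{\longrightarrow}0 .
$$
*Each point of this arc is the limit of $\hat\theta_n$ for some such series and some $m,k\to\infty$.*

In this setting the details of the dependence affect the limiting fit through a single number $u$. The upper endpoint is estimated correctly, and the shape can only be underestimated.

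**Theorem 3.3 (Consistency of the MDPD estimator).** *Under Condition 2.1, $\hat\theta_{\alpha,n}$ is consistent for every fixed $\alpha>0$ and all $m,k\to\infty$. Neither nonnegativity nor a mixing rate is required.*

The two estimators differ in what a low block costs. It changes the MDPD criterion by $O(1/k)$, locally uniformly in $\theta$. Every likelihood root, however, satisfies
$$
\frac1k\sum_{i=1}^k\Lambda_\theta(Z_i)=1,\tag{2}
$$
and for $\xi_0<0$ a block with maximum zero has $\Lambda(Z_i)=m^{1+o(1)}$. A proportion $m^{-\beta}$ of such blocks, with $\beta<1$, is therefore incompatible with a root near $\theta_0$.

**Remark 3.1 (Real-valued series).** In the positive results, nonnegativity can be replaced by $kP(M_m<x_0)\to0$ for some $x_0$ with $F(x_0)<1$. It suffices to apply them to $(Y_t-x_0)^+$. For independent data this condition holds whenever $m/\log k\to\infty$.

## 4 Application: low floods under long memory

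Let $\lambda_l\ge0$ satisfy $\sum_{l\ge1}l\lambda_l<\infty$. For each day $s\in\mathbb Z$ and each length $l$, start an independent Poisson$(\lambda_l)$ number of dry spells covering $\{s,\dots,s+l-1\}$. Let $W_t=1$ if no spell covers day $t$, and $W_t=0$ otherwise. The *drought process* is
$$
Y_t=W_tY_t^*,\tag{3}
$$
where the $Y_t^*$ are i.i.d. with law $F^*$ on $[0,\infty)$ and are independent of the spells.

In this section we take
$$
\lambda_l=\lambda\,l^{-2-\beta},\qquad 1-F^*(x)=(1+\xi_0x)_+^{-1/\xi_0},\qquad \frac{\log k}{\log m}\to\kappa,\tag{4}
$$
with $\lambda>0$, $0<\beta<1$, $\xi_0>-1$ and $0<\kappa<\infty$.

By Lemma C.1, this series satisfies Condition 2.1 with extremal index one and $\eta_Y(\ell)=O(\ell^{-\beta})$. The covariances of $(W_t)$ are of order $\ell^{-\beta}$, which corresponds to the Hurst exponent $H=1-\beta/2$. Taking $\lambda$ small makes the proportion of dry days as small as desired.

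**Theorem 4.1 (ML under long memory).** *Assume (3) and (4). If $\kappa<\beta$, the ML estimator is consistent. If $\kappa>\beta$, the following hold.*

**(a)** *If $\xi_0<0$ and $\xi_0/\beta>\xi_-$, then $\hat\theta_n\to\theta^{(\beta)}$ in probability. In particular,*
$$
\hat\xi_n\overset{P}{\longrightarrow}\frac{\xi_0}{2-2H}.
$$

**(b)** *If $\xi_0=0$, then $\hat\theta_n\to\theta^{(u_*)}$ in probability, where*
$$
u_*=\min\Big\{1,\ \frac{\beta}{\kappa\log(1+1/\kappa)}\Big\}.
$$

**(c)** *If $\xi_0>0$, then $\hat\theta_n$ is consistent, but for every $\epsilon>0$,*
$$
P\big(\|\hat\theta_n-\theta_0\|\ge m^{-\beta\xi_0/(1+2\xi_0)-\epsilon}\big)\to1 .
$$

The effect on return levels is large. Take $H=3/4$ in case (a). By (1), the limiting fitted 100-block return level has a true return period of about 12,600 blocks. In case (b), with exponential wet days and $k=m$, the scale estimate is inconsistent as soon as $H>1-\frac12\log2\approx0.65$.

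For the MDPD estimator, let $S=\nabla_\theta\log f_\theta|_{\theta_0}$ and define
$$
J_\alpha=\int SS^\top f_{\theta_0}^{1+\alpha},\qquad K_\alpha=\operatorname{Cov}_G(Sf_{\theta_0}^\alpha).
$$

**Theorem 4.2 (MDPD under long memory).** *Assume (3) and (4), and let $\alpha>0$ satisfy $\xi_0>-\alpha/(2+\alpha)$. Then*
$$
\|\hat\theta_{\alpha,n}-\theta_0\|=O_P\big(k^{-1/2}+m^{-\beta}+(km)^{-\beta/2}\big).
$$
*If moreover $\kappa<\min\{2\beta,\ \beta/(1-\beta)\}$, then*
$$
\sqrt k\,(\hat\theta_{\alpha,n}-\theta_0)\overset{d}{\longrightarrow}\mathcal N\big(0,J_\alpha^{-1}K_\alpha J_\alpha^{-1}\big).
$$

This is the limit law given by Huet and Prosdocimi (2025) for independent GEV observations. The range $\beta<\kappa<\min\{2\beta,\beta/(1-\beta)\}$ is never empty. In that range the MDPD estimator has its usual limit law. On the same data, ML is inconsistent in case (a) and slower by a power of $m$ in case (c).

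## 5 Conclusion

Convergence of block maxima to a GEV law does not by itself justify the ML fit. For nonnegative series with a positive extremal index, Theorem 3.1 gives the exact mixing condition that is needed. Theorems 3.2 and 4.1 describe the fit beyond that threshold, for bounded tails and in the drought model. The failure comes from a vanishing proportion of low blocks, which does not affect the consistency of the MDPD estimator.

The results are asymptotic and concern disjoint blocks and a compact range of shapes. Theorem 4.1(c) is only a lower bound, and the boundary $\kappa=\beta$ is not treated. We do not claim that the restriction on $\xi_0$ in Theorem 4.2 is necessary, nor that the drought process describes any particular river.

# Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to one. We write $Z=Z_1$ and $z^\pm=\max(\pm z,0)$, and put
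$$
\Delta_n=\sup_z|\mathbb P_n(-\infty,z]-G(z)|,\qquad L(\theta)=G\log f_\theta .
$$
By Jensen's inequality and identifiability, $\theta_0$ is the unique maximizer of $L$. Under $G$, the variable $\Lambda$ is standard exponential.

## A Preliminary results

### A.1 Properties of the GEV family

With $v=\log\Lambda_\theta(x)$, direct differentiation gives
$$
\partial_\mu v=\frac{e^{\xi v}}{\sigma},\qquad\partial_\sigma v=-\frac1\sigma\int_0^ve^{\xi s}\,ds,\qquad\partial_\xi v=\int_0^v(v-s)e^{\xi s}\,ds\ \ge0 .\tag{5}
$$

**Lemma A.1.**

(a) *If $s>0$, $\xi\ge-1/s$ and $x\le\mu$ lies in the support, then $\Lambda_\theta(x)\ge\{1+(\mu-x)/(s\sigma)\}^s$.*

(b) *There are $C,c_0>0$ such that $f_\theta(x)\le C\sigma^{-1}(1+|x-\mu|/\sigma)^{-1-c_0}$ on $\mathbb R\times\Theta$. If $\theta_n\to\theta$ in $\Theta$, then $f_{\theta_n}\to f_\theta$ uniformly.*

(c) *Every likelihood root satisfies (2).*

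*Proof.* (a) By (5), $\Lambda_\theta(x)$ is nondecreasing in $\xi$. Compare with the shape $-1/s$.

(b) Take $\mu=0$ and $\sigma=1$. For $x<0$, part (a) gives $\Lambda_\theta\ge1+|x|$, and $f_\theta\le C\Lambda_\theta^{-2}$. For $x\ge0$ we have $f_\theta\le\Lambda_\theta^{1+\xi}\le1$, and there are three cases.

- If $\xi\le-1/2$, the density vanishes for $x\ge2$.
- If $-1/2\le\xi\le1/4$, monotonicity in $\xi$ gives $f_\theta\le\Lambda_\theta^{1/2}\le(1+x/4)^{-2}$.
- If $\xi\ge1/4$, then $f_\theta\le(1+x/4)^{-1-1/\xi_+}$.

Since $\xi_->-1$, the density is jointly continuous on $\mathbb R\times\Theta$. Together with the bound, this gives uniform convergence.

(c) For $t>0$, we have $t\Lambda_\theta=\Lambda_{\theta_t}$ for a smooth curve $\theta_t$ with constant shape and support. Along this curve,
$$
L_n(\theta_t)-L_n(\theta)=\log t-(t-1)\mathbb P_n\Lambda_\theta .
$$
At a root, the derivative at $t=1$ vanishes. ∎

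### A.2 Tails of the block maxima

**Lemma A.2.** *Under Condition 2.1, $\Delta_n\to0$ in probability.*

*Proof.* Blocks $i$ and $i+h$ are at least $h$ steps apart. The variance of $\mathbb P_n(-\infty,z]$ is thus at most $k^{-1}\{1+2\sum_{h\le k}\eta_Y(h)\}$, which tends to zero. Its mean tends to $G(z)$. Since $G$ is continuous, the convergence is uniform in $z$. ∎

We use the following standard consequences of part 2 of Condition 2.1 (de Haan and Ferreira, 2006, Theorem 1.1.6, Lemma 1.2.9 and Theorem B.2.18).

- The function $a$ is regularly varying with index $\xi_0$, and $t\bar F(U(t))\to1$.
- If $\xi_0>0$, then $U(t)/a(t)\to1/\xi_0$.
- If $\xi_0<0$, then $\{U(\infty)-U(t)\}/a(t)\to1/|\xi_0|$.
- For each $g>|\xi_0|$ there are $C$ and $t_0$ such that
$$
|U(s)-U(t)|\le Ca(t)\max(s/t,t/s)^g\qquad(s,t\ge t_0).\tag{6}
$$

For a nonnegative series it follows that, with deterministic $o(1)$ terms,
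$$
Z\ge-1/\xi_0-o(1)\quad\text{if }\xi_0>0,\qquad Z\le1/|\xi_0|+o(1)\quad\text{if }\xi_0<0.\tag{7}
$$

**Lemma A.3.** *Let a nonnegative series satisfy Condition 2.1, and fix $g>|\xi_0|$. There are $C<\infty$ and $q\in(0,1)$ such that the following hold for all large $m$.*

(a) *$P(Z>Cx^g)\le C/x$ for all $x\ge1$.*

(b) *There is a function $T\in[0,m]$ of the block maximum such that $Z^-\le CT^g$ and, for integers $j\ge1$ with $2j\le t\le m$,*
$$
P(T\ge t)\le q^j+C\eta_Y(\lfloor m/(2j)\rfloor).\tag{8}
$$

*Proof.* (a) By (6), $Z>Cx^g$ implies $M_m>U(\tau mx)$. This event has probability at most $m\bar F(U(\tau mx))\le1/(\tau x)$.

(b) Since $P(M_r\le U(r))\to e^{-\tau}$, there are $q<1$ and an integer $r_0\ge\max(t_0,2)$ such that $P(M_r\le U(r))\le q$ for $r\ge r_0$. Let $R$ be the least integer $r\ge r_0$ with $M_m\le U(r)$, and let $R=\infty$ if there is none. Put $T=m/R$. We check that $Z^-\le CT^g$.

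- If $R>m$, then $M_m>U(m)\ge b_m$, so $Z^-=0$.
- If $r_0<R\le m$, then $M_m>U(R-1)$, and (6) gives the bound.
- If $R=r_0$, nonnegativity gives $Z^-\le b_m/a_m$. This is at most $Cm^g$, by (6) and the regular variation of $a$.

For (8) we may assume $t\le m/r_0$, as the probability is otherwise zero. With $r=\lfloor m/t\rfloor$, we have $\{T\ge t\}=\{M_m\le U(r)\}$.

Put $\ell=\lfloor m/(2j)\rfloor\ge r$. The block contains $j$ intervals of length $r$ separated by gaps of at least $\ell$. Let $s_h$ be the probability that all values in the first $h$ intervals are at most $U(r)$. Then $s_h\le qs_{h-1}+\eta_Y(\ell)$, so $s_j\le q^j+\eta_Y(\ell)/(1-q)$. ∎

Since $T\le m$ and $\eta_Y$ is nonincreasing, (8) gives a bound that does not depend on $m$:
$$
P(T\ge t)\le q^j+C\eta_Y(\lfloor t/(2j)\rfloor)\qquad(t\ge2j).\tag{9}
$$

### A.3 Limit points of the ML estimator

**Lemma A.4.** *Let $\mathbb P_n$ be deterministic empirical measures with $\Delta_n\to0$.*

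(a) *Once $\Delta_n$ is below a fixed constant, $L_n$ is bounded above by a fixed function that tends to $-\infty$ outside compact subsets of $\Theta$. In particular, $L_n$ attains a finite maximum.*

(b) *If $\theta_n\to\theta$ in $\Theta$, then $\limsup L_n(\theta_n)\le L(\theta)$.*

(c) *If in addition $\mathbb P_n|\log f_{\theta_n}|^p$ is bounded for some $p>1$, then $\liminf L_n(\theta_n)\ge L(\theta)$.*

*Proof.* (a) Let $\epsilon=c_0/(2+2c_0)$. As $G$ has a bounded density, there is $r>0$ such that, with $\rho=r(1+|\mu|)$, every interval $[\mu-\rho,\mu+\rho]$ has $G$-probability at most $\epsilon/2$. If $\Delta_n\le\epsilon/4$, its empirical probability is at most $\epsilon$.

Since $(1+c_0)(1-\epsilon)=1+c_0/2$, Lemma A.1(b) gives
$$
L_n(\theta)\le C-\log(\sigma+\rho)-\frac{c_0}{2}\log(1+\rho/\sigma).
$$
The right side tends to $-\infty$ as $\sigma\to0$ or $\sigma+|\mu|\to\infty$. Also, $L_n$ is continuous with values in $[-\infty,\infty)$, and it is finite for $\mu=0$ and large $\sigma$.

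(b), (c) For $A>0$ put $h_\theta=\max(\log f_\theta,-A)$. This function is bounded and continuous, and $h_{\theta_n}\to h_\theta$ uniformly. Hence $\mathbb P_nh_{\theta_n}\to Gh_\theta$. Moreover,
$$
0\le\mathbb P_nh_{\theta_n}-L_n(\theta_n)\le A^{1-p}\,\mathbb P_n|\log f_{\theta_n}|^p.\tag{10}
$$
Finally, $Gh_\theta\downarrow L(\theta)$ as $A\to\infty$. ∎

Return to the random sample. Call a point $\theta$ with $L(\theta)>-\infty$ *attainable* if there are $p>1$ and deterministic $\theta_n\to\theta$ in $\Theta$ such that
$$
\mathbb P_n|\log f_{\theta_n}|^p=O_P(1).
$$
For such a point, (10) gives $L_n(\hat\theta_n)\ge L(\theta)-o_P(1)$. By Lemma A.4(a), $\hat\theta_n$ then lies in a fixed compact set w.h.p.

Given countably many attainable points, every subsequence has a further subsequence along which $\Delta_n$ and all these $o_P(1)$ terms tend to zero almost surely. Along it, Lemma A.4 shows that almost surely $(\hat\theta_n)$ is relatively compact and each limit point $\theta^*=(\mu^*,\sigma^*,\xi^*)$ satisfies
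$$
L(\theta^*)\ge L(\theta)\quad\text{for each of the given attainable points }\theta.\tag{11}
$$
To prove convergence in probability, it suffices to identify these limit points.

**Lemma A.5.** *The function $u\mapsto L(\theta^{(u)})$ is continuous and strictly increasing on $(0,1]$. Moreover:*

(a) *if $\xi_0<0$ and $|\xi_0|<u\le1$, then $\theta^{(u)}$ is the unique maximizer of $L$ among parameters with shape $\xi_0/u$;*

(b) *if $\xi_0=0$, then $\theta^{(u)}$ is the unique maximizer among parameters with shape $0$ and scale $1/u$.*

*Proof.* By (1),
$$
f_{\theta^{(u)}}/f_{\theta_0}=\Gamma(u)^{-1}\Lambda^{u-1}\exp\{\Lambda-\Lambda^u/\Gamma(1+u)\}.
$$
Therefore $L(\theta^{(u)})-L(\theta_0)=-\log\Gamma(u)+(u-1)\Gamma'(1)$. This is strictly increasing on $(0,1]$, because $\log\Gamma$ is strictly convex.

(a) Put $\gamma=|\xi_0|$, $r=u/\gamma>1$ and $V=1-\gamma z=\Lambda^\gamma$. A parameter with shape $-1/r$ has $\Lambda_\theta=(sV+d)^r$ for a unique pair $s>0$, $d\in\mathbb R$. If $d<0$, then $L=-\infty$. For $d\ge0$,
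$$
L=\log(\gamma r)+\log s+(r-1)\,G\log(sV+d)-G(sV+d)^r,
$$
which is strictly concave in $(s,d)$.

The point $\theta^{(u)}$ corresponds to $d=0$ and $s^r=1/\Gamma(1+u)$. There $\partial_sL=0$, and the right derivative in $d$ is
$$
\frac{r-1}{s}\Big\{\Gamma(1-\gamma)-\frac{\Gamma(u-\gamma)}{\Gamma(u)}\Big\}.
$$
This is nonpositive, since $\Gamma(u-\gamma)/\Gamma(u)$ decreases in $u$ by log-convexity. Hence $\theta^{(u)}$ is the unique maximizer.

(b) Here $\Lambda_\theta=s\Lambda^u$ with $s>0$, and $L=\text{const}+\log s-s\Gamma(1+u)$. ∎

## B Proofs of the positive results for ML

### B.1 Theorem 3.1, (B) implies (A), for $\xi_0\ge0$

Let $\xi_0>0$ and $\theta_\delta=(-\delta,1,\xi_0)$ with $\delta>0$. By (7), for large $m$ the variable $Z$ stays at least $\delta/2$ above the lower endpoint of $G_{\theta_\delta}$. Thus
$$
|\log f_{\theta_\delta}(Z)|\le C\{1+\log(1+Z^+)\}.
$$
By Lemma A.3(a), the right side has a bounded second moment, so $\theta_\delta$ is attainable. Dominated convergence gives $L(\theta_\delta)\to L(\theta_0)$ as $\delta\downarrow0$. By (11), every limit point equals $\theta_0$.

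Let $\xi_0=0$ and $\eta_Y(\ell)\le\exp(-\ell^c)$ for large $\ell$. Taking $j=\lfloor\sqrt t\rfloor$ in (9) gives $P(T\ge t)\le C\exp(-t^{c'})$ with $c'=\min(c,1)/4$. Choose $g<c'$ in Lemma A.3. Then $Ee^{2Z^-}$ and $E(Z^+)^2$ are bounded. Since $|\log f_{\theta_0}(z)|\le|z|+e^{-z}$, the point $\theta_0$ is attainable, and (11) applies. ∎

### B.2 Convergence in Theorem 3.2

The case $\beta=1$ of this argument also proves that (B) implies (A) for $\xi_0<0$.

Put $\gamma=|\xi_0|$. For $\delta>0$, let $\theta^{(u)}_\delta$ be $\theta^{(u)}$ with its location increased by $\delta$. Its upper endpoint is $1/\gamma+\delta$. By (7), for large $m$,
$$
|\log f_{\theta_\delta^{(u)}}(Z_i)|\le C\{1+(Z_i^-)^{u/\gamma}\}\quad\text{for all }i.\tag{12}
$$
Also $L(\theta^{(u)}_\delta)\to L(\theta^{(u)})$ as $\delta\downarrow0$, by dominated convergence.

*Step 1: a lower bound on the shape.* Taking $j=\lceil\log^2t\rceil$ in (9) gives $P(T\ge t)\le t^{-\beta+o(1)}$, uniformly in $m$. Since $g>\gamma$ is arbitrary, $E(Z^-)^s$ is bounded for every $0<s<\beta/\gamma$.

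By (12), $\theta_\delta^{(u)}$ is attainable whenever $u<\beta$ and $\xi_0/u\ge\xi_-$. Letting $\delta\downarrow0$ and $u\uparrow\beta$ in (11) gives $L(\theta^*)\ge L(\theta^{(\beta)})$. By Lemma A.5, this forces $\xi^*\ge\xi_0/\beta$.

*Step 2: the limit point lies on the arc.* Fix a sample path and a subsequence along which $\hat\theta_n\to\theta^*$. Put
$$
u^*=\xi_0/\min(\xi^*,\xi_0)\in[\beta,1].
$$
If $0<s<u^*/\gamma$, then $\hat\xi_n>-1/s$ eventually. Identity (2) and Lemma A.1(a) then show that $k^{-1}\sum_i(Z_i^-)^s$ is bounded along the subsequence.

Take $u<u^*$ close enough to $u^*$ that $\xi_0/u\ge\xi_-$. By (12) and Lemma A.4(b) and (c),
$$
L(\theta^*)\ge\limsup L_n(\hat\theta_n)\ge\liminf L_n(\theta_\delta^{(u)})\ge L(\theta^{(u)}_\delta).
$$
Letting $\delta\downarrow0$ and $u\uparrow u^*$ gives $L(\theta^*)\ge L(\theta^{(u^*)})$.

If $u^*=1$, it follows that $\theta^*=\theta_0$. Otherwise $\xi^*=\xi_0/u^*$, and Lemma A.5(a) gives $\theta^*=\theta^{(u^*)}$. ∎

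## C The drought process and necessity in Theorem 3.1

### C.1 Basic properties

For the process (3), put
$$
\nu(h)=\sum_{l>h}(l-h)\lambda_l,\qquad\pi=e^{-\nu(0)},\qquad p_m=1-\exp\Big(-m\sum_{l\ge2m}\lambda_l\Big).
$$
Here $\nu(h)$ is the expected number of spells covering both $0$ and $h$, and $\pi=P(W_0=1)$.

Suppose $F^*$ satisfies part 2 of Condition 2.1, with functions $U^*$ and $a^*$. Since $\bar F=\pi(1-F^*)$ on $[0,\infty)$, we have $U(t)=U^*(\pi t)$ for large $t$, and we take $a(t)=a^*(\pi t)$.

**Lemma C.1.** *We have $\operatorname{Cov}(W_0,W_h)=\pi^2(e^{\nu(h)}-1)$ and $\eta_Y(h)\le3\nu(h)$. Condition 2.1 holds with $\tau=1$.*

*Proof.* The number of spells covering $0$ or $h$ is Poisson with mean $2\nu(0)-\nu(h)$. This gives the covariance.

Delete all spells covering both $0$ and $h$. The modified series has independent restrictions to $\{t\le0\}$ and $\{t\ge h\}$. It differs from $Y$ with probability at most $\nu(h)$, which gives the mixing bound.

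Let $N=W_1+\dots+W_m$. As $\nu(h)\to0$, we have $N/m\to\pi$ in $L^2$. If $m\bar F(x_m)\to y$, then
$$
P(M_m\le x_m)=E\{1-\bar F(x_m)/\pi\}^N\to e^{-y}.\qquad∎
$$

Put $d_m=b_m/a_m$, so that a dry block has $Z_i=-d_m$. Put $R_n=\max_iZ_i$.

**Lemma C.2.** *Suppose $kp_m\to\infty$. Then, w.h.p., every likelihood root with $-d_m<\mu<R_n$ satisfies*
$$
s\log\Big(1+\frac{d_m+\mu}{s\sigma}\Big)\le\log\frac2{p_m}\quad\text{for every }s>0\text{ with }\xi\ge-1/s,\tag{13}
$$
*and*
$$
\frac{R_n-\mu}{\sigma}\log\Big(1+\frac{d_m+\mu}{R_n-\mu}\Big)\le\log\frac2{p_m}.\tag{14}
$$

*Proof.* Block $i$ is dry if a spell of length at least $2m$ starts during the $m$ days before it. These events are independent and have probability $p_m$. So, w.h.p., at least $kp_m/2$ blocks are dry.

Identity (2) then gives $\Lambda_\theta(-d_m)\le2/p_m$, and Lemma A.1(a) gives (13). Since $R_n$ lies in the support, $\xi>-\sigma/(R_n-\mu)$. Taking $s=(R_n-\mu)/\sigma$ gives (14). ∎

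### C.2 Theorem 3.1, (A) implies (B)

Suppose (B) fails. For a strictly increasing sequence of integers $m_j$, chosen below, set
$$
\lambda_{2m_j}=\frac{\eta(2m_j)}{12j^2m_j},
$$
and let all other $\lambda_l$ be zero. By Lemma C.1 and the monotonicity of $\eta$,
$$
\eta_Y(h)\le\sum_{j:\,2m_j>h}\frac{\eta(2m_j)}{2j^2}\le\eta(h),\qquad p_{m_j}\ge\frac{\eta(2m_j)}{24j^2}.\tag{15}
$$
We use $k_j$ blocks of length $m_j$ and let $j\to\infty$.

**Case $\xi_0<0$.** There is $\beta\in(0,1)$ such that $\eta(\ell)\ge\ell^{-\beta}$ infinitely often. Choose $m_j\ge2^j$ with $\eta(2m_j)\ge(3m_j)^{-\beta}$. Take $k_j=m_j$, and take $F^*$ as in (4).

Then $k_jp_{m_j}\to\infty$ and, along $m=m_j$,
$$
\log(2/p_m)\le\{\beta+o(1)\}\log m,\qquad d_m=\frac{(\pi m)^{|\xi_0|}-1}{|\xi_0|}.\tag{16}
$$
Fix $s$ with $\beta/|\xi_0|<s<1/|\xi_0|$. On a small neighbourhood of $\theta_0$ we have $\xi\ge-1/s$, and $\mu<R_n$ w.h.p. by Lemma A.2. On that neighbourhood the left side of (13) is $\{s|\xi_0|+o(1)\}\log m$, uniformly. By (16), w.h.p. the neighbourhood contains no root.

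**Case $\xi_0=0$.** For every $c>0$, we have $\eta(\ell)>\exp(-\ell^c)$ infinitely often. Write $h_j=m_j^{1/j}$ and $k_j=\lceil e^{3h_j}\rceil$. We can choose the $m_j$ inductively so that
$$
\eta(2m_j)\ge e^{-h_j},\qquad h_j\ge j+1,\qquad m_{j+1}^{1/2}\ge(k_jm_j)^2.
$$
Then $m_j/\log k_j\to\infty$. By (15), $k_jp_{m_j}\to\infty$ and $\log(2/p_{m_j})\le2h_j$ for large $j$.

To construct the marginal law, let $\epsilon(s)=8/j$ on $[m_j^{1/2},m_j^{3/4}]$ and $\epsilon(s)=0$ elsewhere. Define
$$
a^*(t)=\exp\Big(-\int_1^t\epsilon(s)\frac{ds}{s}\Big),\qquad U^*(t)=\int_1^ta^*(s)\frac{ds}{s}.
$$
Let $F^*$ have tail quantile function $U^*$. Since $\epsilon(s)\to0$, the function $a^*$ is slowly varying. Hence $\{U^*(tx)-U^*(t)\}/a^*(t)\to\log x$, and $F^*$ is in the Gumbel domain.

For large $j$ we have $a^*(\pi m_j)\le m_j^{-2/j}=h_j^{-2}$, so $d_{m_j}\ge ch_j^2$. Moreover, $a^*$ is constant on $[m_j^{3/4},(k_jm_j)^2]$. Since $P(M_r\le U(rx))\to e^{-1/x}$ as $r\to\infty$, it follows that
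$$
R_j=\log k_j+O_P(1)=3h_j+O_P(1).
$$
On any compact subset of $\Theta$, the left side of (14) is therefore at least $ch_j\log h_j$ w.h.p. The right side is at most $2h_j$. So, w.h.p., that compact set contains no root. ∎

## D Proof of Theorem 4.1

Under (4), $\nu(h)\asymp h^{-\beta}$ and $p_m\asymp m^{-\beta}$. We take $a_m=(\pi m)^{\xi_0}$ and $b_m=\{(\pi m)^{\xi_0}-1\}/\xi_0$.

### D.1 Two estimates

Let $G_{n,i}$ be the distribution function of $Z_i$ given $(W_t)$, and let $\bar G_n=k^{-1}\sum_iG_{n,i}$.

**Lemma D.1.** *Under (4),*
$$
\|\bar G_n-G\|_\infty=O_P\big(m^{-\beta}+(km)^{-\beta/2}\big),\qquad\frac1k\sum_i\|G_{n,i}-G\|_\infty=o_P(1),
$$
*and $\Delta_n=O_P\big(k^{-1/2}+m^{-\beta}+(km)^{-\beta/2}\big)$.*

*Proof.* Let $N_i$ be the number of wet days in block $i$, and put $w_i=N_i/(\pi m)$. Extend $\Lambda$ by $\infty$ to the left of its support and by $0$ to the right. Then $G_{n,i}=\{1-\Lambda/(\pi m)\}^{N_i}$ where $\Lambda\le\pi m$, and $G_{n,i}=0$ elsewhere. We claim that, uniformly in $z$,
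$$
\big|G_{n,i}-e^{-\Lambda}+(w_i-1)\Lambda e^{-\Lambda}\big|\le C(w_i-1)^2+C/m .\tag{17}
$$
For $w_i<1/2$ this holds because the left side is at most $2$. For $w_i\ge1/2$, use $\sup_{x\ge0}|(1-x)_+^N-e^{-Nx}|\le C/N$, and expand $w\mapsto e^{-w\Lambda}$ at $w=1$. Its second derivative is bounded on $w\ge1/2$, uniformly in $\Lambda$.

By Lemma C.1,
$$
E(w_i-1)^2=O(m^{-\beta}),\qquad E\Big(\frac1k\sum_iw_i-1\Big)^2=O\big((km)^{-\beta}\big).
$$
Averaging (17) gives the first two assertions.

Given $(W_t)$, the $Z_i$ are independent. Symmetrization and Doob's inequality bound the expected uniform distance between their empirical distribution function and $\bar G_n$ by $4k^{-1/2}$. This gives the last assertion. ∎

For the second estimate, put $j_m=\lceil\log^2m\rceil$ and take $j=\min(\lfloor t/2\rfloor,j_m)$ in (8). This gives
$$
P(T\ge t)\le q^{\lfloor t/2\rfloor}+m^{-\beta+o(1)}\quad\text{uniformly in }t\ge2.\tag{18}
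$$
Integrating the tail, we obtain for each fixed $C_0$ and all $B\ge1$,
$$
E\min\{\exp(C_0T^{1/4}),B\}\le C+B\,m^{-\beta+o(1)}.\tag{19}
$$

### D.2 The case $\kappa<\beta$

For $\xi_0>0$, Theorem 3.1 applies. Let $\xi_0\le0$, and let $T_i$ be the variable $T$ for block $i$.

By (18), w.h.p. $T_i<2j_m$ for all $i$. Applying (19) with $B=\exp\{C_0(2j_m)^{1/4}\}=m^{o(1)}$ gives
$$
\frac1k\sum_i\exp(C_0T_i^{1/4})=O_P(1)\quad\text{for every }C_0.
$$
If $\xi_0=0$, taking $g=1/4$ in Lemma A.3 shows that $\theta_0$ is attainable. If $\xi_0<0$, (12) shows that every $\theta^{(1)}_\delta$ is attainable. Consistency follows from (11).

From now on $\kappa>\beta$, so that $kp_m\to\infty$.

### D.3 Part (a)

By Section B.2, $\hat\theta_n$ approaches the arc $\{\theta^{(u)}:\beta\le u\le1\}$. The locations on this arc are below $1/|\xi_0|$, and $R_n\to1/|\xi_0|$ in probability. Hence Lemma C.2 applies to $\hat\theta_n$.

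The relations (16) hold here too. By (13), for each $s>\beta/|\xi_0|$ we have $\hat\xi_n<-1/s$ w.h.p. The only point of the arc with shape at most $\xi_0/\beta$ is $\theta^{(\beta)}$, which proves (a).

This also proves the last assertion of Theorem 3.2. For $u\in[\beta,1)$, use the model (4) with exponent $u$ and $k=m$. For $u=1$, use an independent series.

### D.4 Part (b)

Here $d_m=\log(\pi m)$ and $R_n=\log k+O_P(1)$.

We first show that $\theta^{(u)}$ is attainable for $0<u<u_*$. Choose $\kappa'>\kappa$ and $p>1$ such that
$$
\beta':=pu\kappa'\log(1+1/\kappa')<\beta .
$$
Put $w=\kappa'\log m$, and define $\theta_n$ by
$$
\Lambda_{\theta_n}(z)=\frac{(1-z/w)^{uw}}{\Gamma(1+u)} .
$$
This is a GEV parameter with shape $-1/(uw)$, and $\theta_n\to\theta^{(u)}$.

For some $\delta>0$, w.h.p. $R_n\le(1-\delta)w$. On this event, for all $i$,
$$
|\log f_{\theta_n}(Z_i)|\le C\{1+Z_i^++(1+Z_i^-/w)^{uw}\}.
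$$
Take $g=1/4$ in Lemma A.3. Since $Z^-\le CT^{1/4}$ and $Z^-\le\log m$,
$$
(1+Z^-/w)^{puw}\le\min\{\exp(C_0T^{1/4}),\,m^{\beta'}\}.
$$
By (19), the right side has bounded expectation. All moments of $Z^+$ are bounded by Lemma A.3(a), because $g>0$ is arbitrary there. Hence $\theta^{(u)}$ is attainable.

It follows that $\hat\theta_n$ lies in a compact set w.h.p., and (14) gives
$$
\frac1{\hat\sigma_n}\le\frac{\beta}{\kappa\log(1+1/\kappa)}+o_P(1).
$$
By (11), every limit point satisfies $L(\theta^*)\ge L(\theta^{(u_*)})$. If $u_*=1$, this gives $\theta^*=\theta_0$.

Suppose $u_*<1$. Since $L(\theta^*)$ is finite and $G$ has support $\mathbb R$, we have $\xi^*=0$. The last display, taken along an almost surely convergent subsequence, gives $1/\sigma^*\le u_*$. Lemma A.5 then yields $\theta^*=\theta^{(u_*)}$.

### D.5 Part (c)

Consistency follows from Theorem 3.1. Fix $\rho$ with
$$
\frac{\beta\xi_0}{1+2\xi_0}<\rho<\min(\beta/2,\xi_0),
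$$
and put $\delta=m^{-\rho}$. It suffices to show that, w.h.p., no root lies within distance $\delta$ of $\theta_0$.

By Lemma D.1 and the proof of Lemma C.2, w.h.p. $\Delta_n\le\delta$ and at least $kp_m/2$ blocks are dry. Work on this event, and suppose that $\theta$ is such a root. By (5), the likelihood equation for the location is
$$
\mathbb P_n\psi(\Lambda_\theta)=0,\qquad\psi(y)=y^\xi(y-1-\xi).
$$
We bound separately a truncated version of this average and the excess due to dry blocks.

Put $A=\log m$ and $\psi_A(y)=\psi(\min(y,A))$. For large $m$, $\psi\ge\psi_A$. The function $\psi_A(\Lambda_\theta)$, extended as a constant to the left of the support, has total variation $O(A^{1+\xi})$. Since $\int_0^\infty\psi(y)e^{-y}dy=0$, its mean under $G_\theta$ is at least $-CA^{1+\xi}e^{-A}$.

By (5), $\nabla_\theta G_\theta(x)$ is bounded uniformly in $x$ for $\theta$ near $\theta_0$. Thus $\|G_\theta-G\|_\infty\le C\delta$, and integration by parts gives
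$$
\mathbb P_n\psi_A(\Lambda_\theta)\ge-C\delta\log^{2+\xi_0}m .
$$

For the dry blocks, $1-\xi_0d_m=(\pi m)^{-\xi_0}=o(\delta)$. Hence $0<1+\xi(-d_m-\mu)/\sigma\le C\delta$. As $|\xi-\xi_0|\le\delta$, this gives $\Lambda_\theta(-d_m)\ge c\delta^{-1/\xi_0}$. So $\psi-\psi_A\ge c\delta^{-1-1/\xi_0}$ at each dry block.

Combining the two bounds,
$$
0=\mathbb P_n\psi(\Lambda_\theta)\ge\delta\big\{c\,m^{-\beta+\rho(2+1/\xi_0)}-C\log^{2+\xi_0}m\big\}.
$$
The exponent of $m$ is positive, so this is impossible for large $m$. ∎

## E Proofs for the MDPD estimator

Let $D$ be the criterion $D_n$ with $\mathbb P_n$ replaced by $G$. Then $D(\theta)-D(\theta_0)$ is the density power divergence, which is positive for $\theta\ne\theta_0$ (Basu et al., 1998). Also $D(\theta_0)=-\alpha^{-1}\int f_{\theta_0}^{1+\alpha}<0$.

The substitution $y=\Lambda_\theta(x)$ gives the formula used by Huet and Prosdocimi (2025):
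$$
\int f_\theta^{1+\alpha}=\sigma^{-\alpha}(1+\alpha)^{-1-\alpha(1+\xi)}\,\Gamma\big(1+\alpha(1+\xi)\big).
$$
This integral is smooth in $\theta$ and lies between $c\sigma^{-\alpha}$ and $C\sigma^{-\alpha}$ on $\Theta$.

### E.1 Proof of Theorem 3.3

The function $f_\theta^\alpha$ is unimodal and bounded by $C\sigma^{-\alpha}$. Integration by parts therefore gives
$$
|D_n(\theta)-D(\theta)|\le C\sigma^{-\alpha}\Delta_n .
$$
By Hölder's inequality, $Gf_\theta^\alpha\le C\sigma^{-\alpha^2/(1+\alpha)}$. Hence there is $\sigma_1\in(0,1)$ such that $D_n>0$ on $\{\sigma\le\sigma_1\}$ whenever $\Delta_n$ is small.

On $\{\sigma\ge\sigma_1\}$, Lemma A.2 shows that $D_n\to D$ uniformly in probability. Both functions are continuous. By Lemma A.1(b) and dominated convergence, $Gf_\theta^\alpha\to0$ as $\sigma+|\mu|\to\infty$ in this region, so $\liminf D\ge0$ at infinity.

Thus $\theta_0$ is a well-separated minimizer of $D$ with a negative minimum. It follows that $D_n$ attains its minimum w.h.p., and that every minimizer tends to $\theta_0$ in probability. ∎

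### E.2 Proof of Theorem 4.2

With $v=\log\Lambda_\theta(x)$,
$$
f_\theta^\alpha=\sigma^{-\alpha}\exp\{\alpha(1+\xi)v-\alpha e^v\}.
$$
Use (5) to express the $\theta$-derivatives of order at most two as functions of $(v,\theta)$. Uniformly for $\theta$ near $\theta_0$, these functions and their $v$-derivatives are bounded by
$$
C(1+|v|)^Ce^{\{\alpha(1+\xi)+2\min(\xi,0)\}v}\quad(v\le0),\qquad Ce^{-\alpha e^v/2}\quad(v\ge0).
$$
The coefficient in braces is positive near $\theta_0$, because $\xi_0>-\alpha/(2+\alpha)$. All these derivatives therefore vanish at the boundary of the support.

Consequently, near $\theta_0$, the function $f_\theta^\alpha(x)$ is twice differentiable in $\theta$ for every real $x$, with bounded and jointly continuous derivatives. The function $\phi=Sf_{\theta_0}^\alpha$ is continuous and of bounded variation.

By Lemma A.2, $\nabla^2D_n\to\nabla^2D$ in probability, uniformly near $\theta_0$. The usual differentiation (Basu et al., 1998) gives
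$$
\nabla^2D(\theta_0)=(1+\alpha)J_\alpha,\qquad\nabla D_n(\theta_0)=-(1+\alpha)(\mathbb P_n-G)\phi .
$$
The matrix $J_\alpha$ is positive definite, since the three scores are linearly independent. Theorem 3.3 and a Taylor expansion of $\nabla D_n$ now give
$$
\hat\theta_{\alpha,n}-\theta_0=\{J_\alpha^{-1}+o_P(1)\}(\mathbb P_n-G)\phi .
$$
As $\phi$ has bounded variation, the right side is $O_P(\Delta_n)$. The stated rate follows from Lemma D.1.

Suppose now that $\kappa<\min\{2\beta,\beta/(1-\beta)\}$. Lemma D.1 gives $\sqrt k\,(\bar G_n-G)\phi=o_P(1)$.

Given $(W_t)$, the vector $\sqrt k\,(\mathbb P_n-\bar G_n)\phi$ is a normalized sum of independent, bounded, centred terms. Its conditional covariance tends to $K_\alpha$ in probability. This follows from the second assertion of Lemma D.1, since $\phi$ and $\phi\phi^\top$ have bounded variation. The Lindeberg theorem, applied conditionally, gives the limit $\mathcal N(0,K_\alpha)$, and the result follows. ∎
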